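# Peak Shaving with Many Equal Storage Devices: An Asymptotic Constant-Factor Algorithm for Charging Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $I$ lossless storage devices that must keep a known energy flow within given bounds during $T$ time intervals, with as few switches between charging and discharging as possible. Van der Klauw, Hurink and Smit solved this problem for one device and left its approximability for several devices open. For any number of devices with equal power, capacity and initial state of charge, we give a polynomial time algorithm that satisfies all constraints exactly and uses $O(\mathrm{OPT}+I)$ switches, where $\mathrm{OPT}$ is the minimum. The constant is absolute and explicit, though large. The algorithm rests on a characterization of $\mathrm{OPT}+I$, up to a constant factor, that refers to no individual device. For unequal devices, even $T^{1-\delta}(\mathrm{OPT}+I)$ switches cannot be guaranteed for any fixed $\delta>0$, unless P = NP. However, $O((\mathrm{OPT}+I)/\varepsilon)$ switches can be guaranteed if each device type occurs at least $\mu\ge3$ times, powers may be raised by the factor $\mu/(\mu-2)$, and each storage range may be extended by a fraction $\varepsilon$ at both ends.

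**Keywords:** electrical energy storage; peak shaving; device aging; charging cycles; approximation algorithm

## 1. Introduction

Storage systems for peak shaving often consist of many separately controlled devices. This gives the operator a way to reduce wear. When the required flow changes sign frequently, some devices can keep charging while others keep discharging, as in the dual battery scheme of Yao *et al.* [1]. Devices can also charge each other [2]. Such a division of roles breaks down when a peak needs the power of nearly all devices, or when the system is nearly empty or full. The question is how many charging cycles are unavoidable, and how to find a schedule that comes close.

Nykamp *et al.* [3] formulated the minimization of charging cycles as a mixed-integer program. Van der Klauw, Hurink and Smit [4] named the problem *minCC* and solved it in polynomial time for one device. For several devices they gave a hardness argument and left approximation algorithms as future work. Other work treats related objectives. Shi *et al.* [5] show that rainflow aging costs are convex for convex stress functions, which the number of switches is not. Srinivasa *et al.* [6] use reinforcement learning to limit cycle aging in a fleet. Priority rules that distribute an aggregate schedule over individual batteries are analyzed in [7,8], with guarantees on feasibility. To our knowledge, no approximation guarantee was known for *minCC* with two or more devices.

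We call devices *equal* if they have the same power, capacity and initial state of charge. In the lossless, perfect-foresight model of [4], we contribute the following:

- For equal devices, we characterize $\mathrm{OPT}+I$ up to a constant factor by the forced throughput and an explicit covering problem.
- For any number of equal devices, we compute in polynomial time a feasible schedule with at most $1168\,\mathrm{OPT}+225\,I$ switches (Theorem 9). No constraint is relaxed. We have not optimized the constants.
- For unequal devices, we show that no comparable guarantee is possible unless P = NP (Theorem 2). We recover one when every device type occurs at least three times and margins on power and capacity are allowed (Theorem 11).
- We show that the three-partition reduction in [4] overlooks charging between devices, and we repair it (Theorem 1).

The main tool is that an instantaneous transfer of energy between equal devices can be simulated with a constant number of extra switches. Its basic step exchanges parts of two schedules at a suitable moment, an idea familiar from preemptive machine scheduling [9]. For the covering problem we use truncated inequalities in the spirit of the knapsack cover inequalities of Carr *et al.* [10], and the reweighting method of Brönnimann and Goodrich [11].

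Section 2 describes the model and Section 3 contains the hardness results. Sections 4 and 5 treat equal and unequal devices, respectively. Section 6 concludes.

## 2. Model Description

Device $i\in\{1,\dots,I\}$ has power $P_i>0$, capacity $C_i>0$ and initial state of charge (SoC) $SoC_{i,0}$. These three numbers form its *type*. A schedule specifies the energy $s_{i,t}$ charged into device $i$ in interval $t\in\{1,\dots,T\}$. It is feasible if, for all $i$ and $t$,

$$a_t\le\sum_{j}s_{j,t}\le b_t,\qquad |s_{i,t}|\le P_i,\qquad 0\le SoC_{i,0}+\sum_{t'\le t}s_{i,t'}\le C_i. \tag{1}$$

Here $a_t=F_t-UB_t$ and $b_t=F_t-LB_t$, where $F_t$ is the flow that has to be brought into $[LB_t,UB_t]$. All data are rational. We assume that the instance is feasible, which a linear program (LP) can check, and we truncate $a_t$ and $b_t$ to $[-\sum_iP_i,\sum_iP_i]$.

In each interval a device has a *mode*: charging, which requires $s_{i,t}\ge0$, or discharging, which requires $s_{i,t}\le0$. The modes before interval 1 are given and may differ between devices. A *switch* is a change of mode, and two switches make a charging cycle. Problem *minCC* asks for a feasible schedule with the minimum number $\mathrm{OPT}$ of switches. An idle device does best to keep its mode, so this is the objective of [4].

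Device $i$ moves at most $C_i$ units of energy while its mode stays the same. Hence an optimal schedule satisfies

$$\sum_i\frac1{C_i}\sum_t|s_{i,t}|\le\mathrm{OPT}+I. \tag{2}$$

We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

## 3. Complexity Results

Three-partition asks whether integers $x_1,\dots,x_{3m}\in(B/4,B/2)$ with sum $mB$ can be split into $m$ sets of sum $B$. It is strongly NP-complete [12]. The reduction in [4] uses $m$ devices of power $B$. Each must discharge a net amount $B$ over the even intervals, and together they may discharge at most $x_j$ in interval $2j$.

For $m\ge3$, that instance meets the target of $6m$ switches whether or not a partition exists. Give each device any three even intervals and let it discharge $B/2$ in each. The other devices absorb the surplus $B/2-x_j$ without switching. Each device produces less than $3B/4$ of surplus and the total is $mB/2$, so every device can be given exactly $B/2$ from the others. The following version excludes this.

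**Theorem 1.** *Problem minCC is strongly NP-hard for equal devices if $I$ is part of the input.*

**Proof.** Take $m$ devices with power 1 and capacity $3mB$, initially empty and in charging mode. The horizon has $3m+1$ stretches of $B$ intervals with total flow exactly $m$. They are separated by stretches of $x_1,\dots,x_{3m}$ intervals with total flow exactly $-1$. The flows add up to the total capacity, so every device ends full.

Each separating stretch causes at least two switches. If it causes exactly two, then one device discharges at full power throughout and all others are idle. Since every device ends full, a schedule with $6m$ switches therefore defines a partition into sets of sum $B$. Conversely, a partition defines such a schedule. □

**Theorem 2.** *Fix $\delta>0$ and an integer $\mu\ge1$. Unless P = NP, no polynomial time algorithm for minCC always returns a feasible schedule with at most $T^{1-\delta}(\mathrm{OPT}+I)$ switches. This holds even if every type occurs $\mu$ times and the SoC constraints are redundant.*

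**Proof.** Take a subset sum instance [12] with positive integers $x_1,\dots,x_r$ and target $0<W\le\sum_jx_j$. Let $N=2\mu(1+\sum_jx_j)$. For each $j$, create $\mu$ devices of power $N^j$ and $\mu$ devices of power $N^j+x_j$. Put $D=W+\sum_jN^j$. Comparing digits in base $N$ shows that some set of devices has total power exactly $D$ if and only if the subset sum instance is solvable.

Let $C_i=2TP_i$ and $SoC_{i,0}=TP_i$. Require total flow $D$ in odd intervals and $D-\sum_iP_i$ in even intervals. Sharing the flow in proportion to power is feasible.

If a set of power $D$ exists, it can always charge while the other devices always discharge, so $\mathrm{OPT}\le I$. Conversely, if no switch occurs between two consecutive intervals, the charging devices have total power exactly $D$. So $\mathrm{OPT}\ge T-1$ if no such set exists. Choosing $T$ polynomial in $I$ with $2IT^{1-\delta}<T-1$ separates the two cases. □

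## 4. Minimization of Charging Cycles for Equal Devices

In this section all devices are equal, with capacity $C$ and, after scaling, power 1. Their total initial SoC is $E_0$. The *forced flow* $d_t^0$ is the point of $[a_t,b_t]$ closest to zero; it corresponds to the naive local schedule of [4]. By (2), the forced throughput $\Theta=\sum_t|d_t^0|$ satisfies

$$\Theta/C\le\mathrm{OPT}+I. \tag{3}$$

Replacing $(a,b,E_0)$ by $(-b,-a,IC-E_0)$ gives the *mirror instance*, in which charging and discharging are interchanged.

### 4.1. Key Observations

We first record only when switches happen. Gap $p$ lies between intervals $p$ and $p+1$. A *budget* $k\in\mathbb Z_{\ge0}^{T-1}$ places $k_p$ *tokens* in gap $p$. Write

$$|k|=\sum_pk_p,\qquad \kappa_t=\sum_{p<t}k_p,\qquad k[t,t']=|\kappa_t-\kappa_{t'}|.$$

In interval $t$, at least $q_t^{\rm c}=\lceil a_t^+\rceil$ devices must charge and at least $q_t^{\rm d}=\lceil b_t^-\rceil$ must discharge. A budget therefore limits the number of charging devices and the total flow to

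$$\bar n_t=\min_{t'}\big(I-q_{t'}^{\rm d}+k[t,t']\big),\qquad \bar d_t=\min(b_t,\bar n_t).$$

Define $\lambda(d,z)=\min(d,z)+z^-$. This function is nondecreasing in $d$ and satisfies

$$\lambda(d,z)=d+\lambda(-d,-z),\qquad -d^-\le\lambda(d,z)\le\begin{cases}d&\text{if }z\ge0,\\0&\text{if }z\le0.\end{cases} \tag{4}$$

**Definition 3.** A budget is *admissible* if the following hold for both the instance and its mirror:

$$k[t,t']\ge q_t^{\rm c}+q_{t'}^{\rm d}-I\qquad\text{for all }t,t', \tag{5}$$

$$E_0+\sum_t\lambda(\bar d_t,\kappa_\tau-\kappa_t)\ge0\qquad\text{for all }\tau, \tag{6}$$

$$IC+\sum_t\lambda\big(\bar d_t,\min(\kappa_\tau-\kappa_t,\kappa_t-\kappa_\rho)\big)\ge0\qquad\text{for all }\rho\le\tau. \tag{7}$$

The minimum of $|k|$ over admissible budgets is denoted by $K^*$.

**Lemma 4.** *The numbers of switches that a feasible schedule makes in the gaps form an admissible budget. Hence $K^*\le\mathrm{OPT}$.*

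**Proof.** Let $d_t$ be the total flow and $n_t$ the number of devices in charging mode. Then $q_t^{\rm c}\le n_t\le I-q_t^{\rm d}$ and $|n_t-n_{t'}|\le k[t,t']$. This gives (5) and $d_t\le\bar d_t$.

Fix $\tau$. For $t\le\tau$, the devices that are in charging mode throughout $t,\dots,\tau$ take in at least $(d_t-k[t,\tau])^+$ in interval $t$. They still hold this energy at the end of $\tau$. For $t>\tau$, the devices in discharging mode throughout $\tau,\dots,t$ deliver at least $(-d_t-k[t,\tau])^+$ in interval $t$. They already hold this energy at the end of $\tau$. The two groups are disjoint, so

$$E_0+\sum_{t\le\tau}d_t\ \ge\ \sum_{t\le\tau}(d_t-k[t,\tau])^++\sum_{t>\tau}(-d_t-k[t,\tau])^+.$$

This says $E_0+\sum_t\lambda(d_t,\kappa_\tau-\kappa_t)\ge0$, which implies (6).

Now add the mirror inequality $IC-E_0+\sum_t\lambda(-d_t,\kappa_\rho-\kappa_t)\ge0$. At least one of $z_1=\kappa_\tau-\kappa_t$ and $z_2=\kappa_t-\kappa_\rho$ is nonnegative, so (4) gives

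$$\lambda(d_t,z_1)+\lambda(-d_t,-z_2)=\lambda(d_t,z_1)+\lambda(d_t,z_2)-d_t\le\lambda(d_t,\min(z_1,z_2)).$$

This proves (7). The mirror conditions follow by symmetry. □

For the converse we use continuous time $\xi\in[0,T]$. Interval $t$ becomes $(t-1,t)$, and sequences such as $\kappa$ and $\bar d$ become step functions. Their values at breakpoints are ignored.

A *virtual schedule* gives each device a piecewise constant mode, a piecewise constant rate in $[-1,1]$ that agrees with the mode, and an SoC in $[0,C]$. The SoC follows the rate, but it may also change instantaneously, provided the total SoC is continuous. Each such change at one device counts as one *jump*. On $[0,T]$, a deviation of a device from the prescribed initial SoC also counts as a jump. The initial modes are free.

**Lemma 5.** *A virtual schedule for equal devices on $[0,T]$ with $S$ switches and $Q$ jumps can be converted, in time polynomial in its size, into an ordinary schedule with at most $S+2Q+I$ switches. The result respects power and capacity and has the same total flow in every interval.*

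**Proof.** We first describe a *transfer*. Let $x$ be the SoC trajectories of a schedule on $[0,\xi]$ without jumps, and let $0<\Delta\le x_j(\xi)-x_i(\xi)$. Since $x_i(0)=x_j(0)$, there is a last time $\rho\le\xi$ with $x_j(\rho)-x_i(\rho)=\Delta$.

Interchange the schedules of $i$ and $j$ before $\rho$. From $\rho$ on, replace $(x_i,x_j)$ by $(x_i+\Delta,x_j-\Delta)$ and keep the modes. The new trajectories are continuous at $\rho$. They lie between the old ones, because $x_j-x_i\ge\Delta$ on $[\rho,\xi]$. So at time $\xi$ we have moved $\Delta$ from $j$ to $i$, with unchanged total flow and at most two extra switches.

Let $y_i(\xi)$ be the virtual SoC after any jump at $\xi$. We build $x$ forward in time by copying the virtual rates and modes and ignoring the jumps. The offsets $o_i=x_i-y_i$ sum to zero. Each jump creates at most one new nonzero offset.

Copying can be obstructed in two ways.

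- A device $i$ has $x_i=0$ and is about to discharge. Then $y_i>0$, so $o_i<0$. Choose $j$ with $o_j>0$ and let $\Delta=\min(-o_i,o_j)$. Since $\Delta\le o_j\le x_j=x_j-x_i$, we can transfer $\Delta$ from $j$ to $i$.
- A device has $x_i=C$ and is about to charge. This is the mirror case.

Each transfer reduces the number of nonzero offsets, so there are at most $Q$ transfers. All offsets and transferred amounts are integer combinations of the jump sizes and are at most $C$ in absolute value, so the numbers keep polynomial size.

Finally, sample $x$ at integer times. If $s_{i,t}\ne0$, device $i$ has the corresponding mode at some moment of interval $t$. Sampling therefore adds no switches. The prescribed initial modes add at most $I$. □

Next we show that the energy counted in Lemma 4 suffices for a virtual schedule, as long as the system is not too full.

**Lemma 6.** *Let $k$ be a budget with $k'$ tokens in the interior of a time span $[\sigma,\sigma']$. Let $n_t\in\{0,\dots,I\}$ satisfy $|n_{p+1}-n_p|\le k_p$. On the span, let $d$ be a step function with $n-I\le d\le n$, and let $E\le 3IC/4$ be a continuous function with slope $d$. Suppose that*

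$$E(\sigma)+\int_\sigma^{\sigma'}\lambda\big(d(\xi),\kappa(\tau)-\kappa(\xi)\big)\,d\xi\ge0\qquad\text{for all }\tau\in(\sigma,\sigma'). \tag{8}$$

*Then there is a virtual schedule on the span, with freely chosen initial states, that has total SoC $E$, at most $k'$ switches and at most $9k'+(12/C)\int|d|$ jumps.*

**Proof.** Keep the $n$ charging devices in one queue and the $I-n$ discharging devices in another. The device in position $\ell$, counted from the head, charges at rate $\min(1,(d-\ell+1)^+)$ or discharges at rate $\min(1,(-d-\ell+1)^+)$, respectively. The total flow is then $d$.

Certain moments are marked as *resets* of a device:

1. For each token, reset the head of the charging queue and move it to the tail. Also reset the tail of the discharging queue and move it to the head. Skip an empty queue.
2. For each unit increase of $n$, reset the tail of the discharging queue and move it to the tail of the charging queue. For each unit decrease, reset the head of the charging queue and move it to the head of the discharging queue.
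3. Reset a device in place whenever it has moved $C/4$ since its last reset.

This gives at most $k'$ switches and at most $3k'+(4/C)\int|d|$ resets. The endpoints of the span serve as additional, uncounted resets of all devices.

The *reserve* $r_i$ of a charging device is the energy it has charged since its last reset. The reserve of a discharging device is the energy it will discharge before its next reset. Thus $0\le r_i\le C/4$, and $r_i$ follows the rate of the device between resets.

Fix a time $\tau$. A charging device that is not reset advances at least one position per token and never moves back. If it is not reset between $\xi<\tau$ and $\tau$, its position at $\xi$ therefore exceeds $\kappa(\tau)-\kappa(\xi)$. Likewise, a discharging device that is not reset between $\tau$ and $\xi>\tau$ has a position above $\kappa(\xi)-\kappa(\tau)$ at time $\xi$. Summing the rates over these positions gives

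$$\sum_ir_i(\tau)\le\int_\sigma^\tau\big(d(\xi)-\kappa(\tau)+\kappa(\xi)\big)^+d\xi+\int_\tau^{\sigma'}\big(-d(\xi)-\kappa(\xi)+\kappa(\tau)\big)^+d\xi\le E(\tau).$$

The last inequality is (8) rearranged.

The remainder $Z=E-\sum_ir_i$ thus lies in $[0,3IC/4]$, and it is constant between resets. Divide $Z$ into shares by giving devices $1,2,\dots$ in turn up to $3C/4$ each. Let the SoC of a device be its reserve plus its share. A reset changes one reserve and changes $Z$ by at most $C/4$, which affects at most two shares. So each reset causes at most three jumps. □

### 4.2. From a Budget to a Schedule

**Lemma 7.** *From an admissible budget $k$ one can construct a feasible schedule with at most $19|k|+180\,\Theta/C+45I$ switches, in time polynomial in $|k|$ and the input size.*

**Proof.** Let $-\underline d$ and $I-\underline n$ be the functions $\bar d$ and $\bar n$ of the mirror instance. By (5), $q^{\rm c}\le\bar n\le I-q^{\rm d}$. Together with the mirror statement, this gives

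$$a\le\underline d\le d^0\le\bar d\le b,\qquad \bar d^{\,-}=(d^0)^-,\qquad \underline d^{\,+}=(d^0)^+.$$

It also shows that the pairs $(\bar d,\bar n)$, $(d^0,\bar n)$ and $(\underline d,\underline n)$ meet the conditions that Lemma 6 places on $(d,n)$.

Cut $[0,T]$ into $J=\lfloor4\Theta/(IC)\rfloor+1$ *phases*, each with $\int|d^0|\le IC/4$. Feasibility implies $\Theta\le ICT$, so $J\le4T+1$.

*Step 1: the total SoC at the phase boundaries.* With integrals and minima taken over one phase, define

$$L_\tau(d)=\int\lambda(d(\xi),\kappa(\tau)-\kappa(\xi))\,d\xi,\qquad R_\tau(d)=\int\lambda(d(\xi),\kappa(\xi)-\kappa(\tau))\,d\xi,$$

$$\alpha=-\min_\tau L_\tau(\bar d),\qquad \beta=IC+\min_\tau L_\tau(-\underline d),\qquad \bar G=\int\bar d,$$

$$\alpha'=-\min_\tau R_\tau(-\underline d),\qquad \beta'=IC+\min_\tau R_\tau(\bar d),\qquad \underline G=\int\underline d.$$

The lower bound in (4) gives $\alpha,\alpha'\le IC/4$ and $\beta,\beta'\ge3IC/4$. Taking $\tau$ next to an end of the phase gives $\alpha,\alpha'\ge0$ and $\beta,\beta'\le IC$. By the identity in (4), $R_\tau(\bar d)=\bar G+L_\tau(-\bar d)$ and $L_\tau(\bar d)=\bar G+R_\tau(-\bar d)$. Since $-\bar d\le-\underline d$, it follows that

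$$\beta'\le\beta+\bar G,\qquad \alpha'\le\alpha+\bar G. \tag{9}$$

Index these quantities by the phase, and put $\alpha_0'=\beta_0'=E_0$. We seek $e_0=E_0,e_1,\dots,e_J$ such that, for $j=1,\dots,J$,

$$\alpha_j\le e_{j-1}\le\beta_j,\qquad \alpha_j'\le e_j\le\beta_j',\qquad \underline G_j\le e_j-e_{j-1}\le\bar G_j. \tag{10}$$

Admissibility implies

$$\beta_i'+\sum_{i<l<j}\bar G_l\ge\alpha_j\qquad\text{for }0\le i<j\le J. \tag{11}$$

To see this for $i\ge1$, write (7) as an integral, with $\rho$ attaining $\beta_i'$ and $\tau$ attaining $\alpha_j$. Phase $i$ contributes at most $R_\rho(\bar d)$ and phase $j$ at most $L_\tau(\bar d)$, since $\lambda(d,z)$ is nondecreasing in $z\ge0$. By (4), a phase $l$ between them contributes at most $\bar G_l$, and every other phase at most zero. For $i=0$, use (6) in the same way.

System (10) consists of difference constraints on a path, with $\underline G_j\le\bar G_j$. By the negative cycle criterion, it is solvable if the following condition and its mirror hold: for all $i\le j$, each upper bound on $e_i$ plus $\sum_{i<l\le j}\bar G_l$ is at least each lower bound on $e_j$.

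We check this by induction on $j-i$. For $i=j\ge1$, the lower bounds are at most $IC/4$ and the upper bounds at least $3IC/4$. For $i=j=0$, (11) and its mirror give $\alpha_1\le E_0\le\beta_1$. Let $i<j$. If the upper bound is $\beta_{i+1}$ or the lower bound is $\alpha_j'$, then (9) reduces the claim to a smaller $j-i$. The remaining case is (11). So (10) has a solution.

*Step 2: the total flow within a phase.* Consider a phase $[\sigma,\sigma']$ with boundary values $e,e'$. Let

$$M(\xi)=IC/2+\int_\sigma^\xi d^0\ \in[IC/4,\,3IC/4].$$

We construct the deviation $X=E-M$. It must run from $X_0=e-M(\sigma)$ to $X_1=e'-M(\sigma')$, with slope between $\underline d-d^0\le0$ and $\bar d-d^0\ge0$.

Let $X^\to$ start at $X_0$, move toward zero at the extreme slope, and stay at zero once it arrives. Construct $X^\leftarrow$ in the same way, backward in time from $X_1$. These paths meet. By symmetry, assume $X_0\le0$.

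- If $X_1\le0$, the last condition in (10) gives $X^\leftarrow(\sigma)\ge X_0$ and $X^\to(\sigma')\ge X_1$, so the paths meet by continuity.
- If $X_1>0$, then $e'-e\le\bar G$ shows that $X^\to$ reaches zero no later than $X^\leftarrow$ leaves it.

Follow $X^\to$ up to a meeting point and $X^\leftarrow$ afterwards. The result has at most three *pieces*: one that approaches zero, one at zero, and one that moves away from zero. Its flow $d$ lies in $[a,b]$ and satisfies

$$\int|d|\le IC/4+|X_0|+|X_1|\le3IC/2. \tag{12}$$

On a piece with $X\le0$ we have $E\le3IC/4$. Moreover, (8) holds on that piece:

- On the first piece, $d=\bar d$. The left side of (8) is at least $e+L_\tau(\bar d)\ge e-\alpha\ge0$, because the rest of the phase contributes at most zero to $L_\tau$.
- On the middle piece, $d=d^0$ and $E\ge IC/4$. The left side is at least $IC/4-\int(d^0)^-\ge0$.
- On the last piece, $d=\underline d$. By the identity in (4), the left side equals $e'$ plus the contribution of this piece to $R_\tau(-\underline d)$. The earlier part of the phase contributes at most zero, so the left side is at least $e'-\alpha'\ge0$.

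Thus Lemma 6 applies. On a piece with $X\ge0$, its mirror applies.

*Step 3: the devices.* Concatenate the virtual schedules of the at most $3J$ pieces. Starting a piece costs at most $I$ jumps and, except for the first piece, at most $I$ switches. With (12), we obtain

$$S\le|k|+(3J-1)I,\qquad Q\le9|k|+18IJ+3IJ.$$

Lemma 5 gives a feasible schedule with at most $19|k|+45IJ$ switches. Since $IJ\le4\Theta/C+I$, the bound follows. □

### 4.3. Algorithm

It remains to find a small admissible budget. Given a fractional guess, we either round it successfully or obtain an inequality showing where it has too little weight.

**Lemma 8.** *Let $K\ge1$ be an integer, and let $y\in\mathbb Q_{\ge0}^{T-1}$ have sum $K$. In polynomial time one can find either an admissible budget with at most $52K$ tokens, or a vector $w\in[0,1]^{T-1}$ with $w\cdot y\le1/2$ and $w\cdot k\ge1$ for every admissible $k$.*

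**Proof.** Define a budget $\hat k$ by $\hat\kappa_t=\lfloor8\sum_{p<t}y_p\rfloor$. Then $|\hat k|=8K$ and

$$y[t,t']<(\hat k[t,t']+1)/8. \tag{13}$$

A *cell* is a maximal run of intervals with the same value of $\hat\kappa$. There are at most $8K+1$ cells. For a cell $\mathcal B$, let $\nu=\min_{t\in\mathcal B}(I-q_t^{\rm d})$. The intervals attaining $\nu$ are its *walls*, and the maximal runs of its other intervals are its *valleys*. The value of a valley is the sum over its intervals of

$$\gamma_t=\min(1,(b_t-\nu)^+).$$

This is the energy that one more charging device could take in there. Let $W_{\mathcal B}$ be the largest value of a valley in $\mathcal B$, or zero if there is none.

Form $\tilde k$ from $2\hat k$ by adding, for each cell, one token in each gap that borders a chosen best valley. Add such tokens for the mirror instance as well. Then $|\tilde k|\le16K+4(8K+1)\le52K$. If $\tilde k$ is admissible, we are done.

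Suppose $\tilde k$ violates (5), with right side $r$. Then $r\ge\hat k[t,t']+1$. Take $w=1/r$ on the gaps between $t$ and $t'$ and zero elsewhere. By (13), $w\cdot y<1/8$.

Otherwise, by symmetry, $\tilde k$ violates (6) or (7) for the instance itself. Write this constraint as $\Phi(k)=\Phi_0+\sum_t\varphi_t(k)\ge0$. Its *anchors* are $\tau$ and, in (7), $\rho$. Its *window* is $t\le\tau$ in (6) and $\rho\le t\le\tau$ in (7). Inside the window,

$$\varphi_t(k)=\min\Big\{b_t,\ \min_{t'}\big(I-q_{t'}^{\rm d}+k[t,t']\big),\ \min_{t'\text{ anchor}}k[t,t']\Big\}.$$

Outside it, $\varphi_t(k)=\min\{0,b_t+k[t,t']\}$ with $t'$ the nearest anchor, because $\bar n_t\ge0$.

In both cases, $\varphi_t$ is the minimum of a constant $c_t$ and of *terms* of the form $\text{constant}+k[t,t']$. We call $t'$ the *target* of the term. In particular, every $\varphi_t$ is nondecreasing in $k$, and $D=-\Phi(\hat k)>0$.

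*The inequality.* If $\varphi_t(\hat k)=c_t$, no budget can increase $\varphi_t$. Consider any other $t$. Call it *near* if a term attaining $\varphi_t(\hat k)$ has its target in the cell of $t$, and let $\pi(t)$ be a closest such target. Otherwise call it *far*, and let $\pi(t)$ be the target of any attaining term. Put $g_t=\min(1,c_t-\varphi_t(\hat k))$. For every budget $k$,

$$\varphi_t(k)-\varphi_t(\hat k)\le\begin{cases}k[t,\pi(t)]-\hat k[t,\pi(t)]&\text{if }t\text{ is far},\\ g_t\,k[t,\pi(t)]&\text{if }t\text{ is near}.\end{cases}$$

The second line uses the integrality of $k$. Let $H=\sum_{t\text{ far}}\hat k[t,\pi(t)]$, and define nonnegative vectors $f$ and $h$ by

$$f\cdot k=\sum_{t\text{ far}}k[t,\pi(t)],\qquad h\cdot k=\sum_{t\text{ near}}g_t\,k[t,\pi(t)].$$

Every admissible $k$ satisfies $(f+h)\cdot k\ge D+H$. By integrality, it also satisfies $w\cdot k\ge1$, where

$$w_p=\min\Big(1,\frac{f_p+h_p}{D+H}\Big).$$

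*Its value at $y$.* A far interval has $\hat k[t,\pi(t)]\ge1$, so (13) gives $f\cdot y\le H/4$. The vector $h$ is supported on gaps inside cells, and by (13) the gaps inside one cell carry $y$-weight less than $1/8$.

Consider a cell $\mathcal B$ that contains a near interval but no anchor. It lies inside the window, and the only terms with a target in $\mathcal B$ have the form $I-q_{t'}^{\rm d}+k[t,t']$. Every near $t\in\mathcal B$ therefore has $\varphi_t(\hat k)=\nu<b_t$. Since $0\le\nu<b_t\le I$, such a $t$ lies in a valley. Moreover, $g_t=\gamma_t$ and $\pi(t)$ is a wall bordering that valley. Each gap inside $\mathcal B$ touches at most one valley, so $h_p\le W_{\mathcal B}$ on these gaps.

At $\hat k$, all intervals of $\mathcal B$ have the same term values, and their minimum is $\nu$. For $t$ in the chosen best valley, every term is at least $\nu+1$ at $\tilde k$:

- a term with its target outside $\mathcal B$ gains at least 1 from the doubling of $\hat k$;
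- a term whose target is a wall of $\mathcal B$ gains at least 1 from the valley tokens;
- every other term was already an integer larger than $\nu$.

Hence $\varphi_t(\tilde k)-\varphi_t(\hat k)\ge\gamma_t$ on that valley. Summing over the cells considered gives

$$\sum_{\mathcal B}W_{\mathcal B}\le\Phi(\tilde k)-\Phi(\hat k)<D.$$

These cells thus contribute at most $D/8$ to $h\cdot y$. On the gaps inside the at most two cells with an anchor, we use $w_p\le1$. Altogether,

$$w\cdot y\le\frac{H/4+D/8}{D+H}+\frac28\le\frac12.\qquad\square$$

Algorithm 1 uses these inequalities to improve the guess.

**Algorithm 1** Approximating the number of charging cycles for equal devices.

```
1: If the zero budget is admissible, set k = 0 and go to line 8.
2: for K = 1, 2, ... do
3:    Set ω_p = 1 for every gap p.
4:    repeat ⌈6 K ln T⌉ times
5:       Apply Lemma 8 to y = K ω / Σ_p ω_p.
6:       If it returns an admissible budget k, go to line 8.
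7:       Otherwise multiply every ω_p by 1 + w_p.
8: Return the schedule that Lemma 7 constructs from k.
```

**Theorem 9.** *Every feasible instance of minCC whose devices have equal power, capacity and initial SoC satisfies*

$$\max\{K^*,\ \Theta/C-I\}\ \le\ \mathrm{OPT}\ \le\ 19K^*+180\,\Theta/C+45I.$$

*For such an instance, Algorithm 1 runs in polynomial time and returns a feasible schedule with at most $1168\,\mathrm{OPT}+225\,I$ switches.*

**Proof.** The displayed bounds follow from (3) and Lemmas 4 and 7.

If $K^*=0$, line 1 finds an optimal budget. Otherwise we show that the loop stops with $K\le K^*$. Let $K=K^*$ and let $k^*$ be an optimal budget. Each execution of line 7 multiplies $\sum_p\omega_p$ by at most $1+1/(2K)$. Since $1+w_p\ge2^{w_p}$, it multiplies $\prod_p\omega_p^{k_p^*}$ by at least $2^{w\cdot k^*}\ge2$. After $N$ executions,

$$2^N\le\prod_p\omega_p^{k_p^*}\le\Big(\sum_p\omega_p\Big)^K\le T^Ke^{N/2}.$$

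This forces $N<6K\ln T$, so an admissible budget is found.

As $K^*\le\mathrm{OPT}\le IT$, the number of iterations is polynomial. Each $w$ is determined by $\hat k$ and the input, so the weights keep polynomial size. The budget found has at most $52K^*$ tokens. By Lemma 7 and (3), the number of switches is at most

$$988\,\mathrm{OPT}+180(\mathrm{OPT}+I)+45I.\qquad\square$$

**Corollary 10.** *For each fixed number $I$ of equal devices, minCC has a polynomial time approximation algorithm with ratio 1393 and no additive term.*

**Proof.** Test every choice of modes with fewer than $I$ switches by an LP. This either finds an optimal schedule or shows that $\mathrm{OPT}\ge I$. In the second case, apply Theorem 9. □

Treating the system as one large device, solving that problem with the algorithm of [4] and sharing the flow equally gives no such guarantee.

**Example 1.** Take two devices with power 1, capacity $2T$ and initial SoC $T$. Let the required total flow alternate between $1$ and $-1$. Equal sharing uses at least $2(T-1)$ switches. Letting one device do all charging and the other all discharging uses at most two.

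## 5. Minimization of Charging Cycles for Unequal Devices

By Theorem 2, neither a fixed number of copies of each type nor spare capacity makes unequal devices tractable. We now show that it suffices to add a power margin, which is small when each type has many copies. An SoC outside $[0,C_i]$ is meaningful when this range is an operating window inside the physical limits.

**Theorem 11.** *Let $0<\varepsilon\le1$, and suppose every type in a feasible instance occurs at least $\mu\ge3$ times. In time polynomial in the input size and $1/\varepsilon$, one can find a schedule that meets the flow bounds exactly, satisfies*

$$|s_{i,t}|\le\frac{\mu}{\mu-2}P_i,\qquad -\varepsilon C_i\le SoC_{i,t}\le(1+\varepsilon)C_i,$$

*and has at most $(7+6/\varepsilon)(\mathrm{OPT}+I)$ switches. Here $\mathrm{OPT}$ refers to the original ratings, and the number of types is arbitrary.*

**Proof.** Let type $c$ have $I_c$ devices. Introduce its total flow $d_{c,t}$ and a real number $n_{c,t}\in[0,I_c]$ of charging devices. Require

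$$P_c(n_{c,t}-I_c)\le d_{c,t}\le P_cn_{c,t},\qquad a_t\le\sum_cd_{c,t}\le b_t,$$

and require the total SoC of type $c$ to stay in $[0,I_cC_c]$. Minimize $\sum_c(7V_c+6U_c)$, where

$$V_c=\sum_t|n_{c,t+1}-n_{c,t}|,\qquad U_c=\frac1{\varepsilon C_c}\sum_t|d_{c,t}|.$$

This is an LP. By (2), its value is at most $7\,\mathrm{OPT}+(6/\varepsilon)(\mathrm{OPT}+I)$.

Fix a type, let $\eta=1-2/I_c$, and put $\hat n_t=\lfloor1+\eta n_{c,t}+\theta\rfloor$. Averaged over $\theta\in[0,1)$, the total variation of $\hat n$ is $\eta V_c$. Testing the at most $T+1$ distinct roundings gives one with variation at most $V_c$. Moreover,

$$\hat n_t>\eta n_{c,t},\qquad I_c-\hat n_t>\eta(I_c-n_{c,t}).$$

Put the first $\hat n_t$ devices in charging mode and the rest in discharging mode. Share $d_{c,t}$ equally among the devices in the matching mode. Their rates are at most $P_c/\eta\le\mu P_c/(\mu-2)$.

Reset a device at each switch and whenever it has moved $\varepsilon C_c$ since its last reset. There are at most $V_c+U_c$ resets. Define reserves as in Lemma 6; they lie in $[0,\varepsilon C_c]$. The total SoC minus the reserves lies in $[-\varepsilon I_cC_c,I_cC_c]$. Divide it into shares in $[-\varepsilon C_c,C_c]$, filled in a fixed order. Each reset again causes at most three jumps.

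This is a virtual schedule for equal devices with the enlarged ratings, with $S\le V_c$ and $Q\le I_c+3(V_c+U_c)$. After shifting and scaling, Lemma 5 converts it into a schedule with at most $7V_c+6U_c+3I_c$ switches. Summing over the types proves the theorem. □

## 6. Conclusions and Discussion

For equal devices, the minimum number of switches is governed by two quantities: the forced throughput measured in device capacities, and the size of the smallest admissible budget. Once such a budget is known, assigning the work to individual devices costs only a constant factor and a bounded number of additional switches per device. This gives an $O(\mathrm{OPT}+I)$ guarantee with all constraints met exactly. For unequal devices, no such guarantee is possible unless P = NP, but repeated types together with margins on the ratings restore it.

The constants in Theorem 9 are too large to be a useful numerical guarantee in practice, and we report no experiments. We do not know whether equal devices admit schedules with $(1+\varepsilon)\mathrm{OPT}+O_\varepsilon(I)$ switches in polynomial time. Theorem 1 needs an unbounded number of devices, and we make no claim about the exact complexity for two devices. Lemma 5 uses both the common initial SoC and the absence of losses, so unequal initial states and conversion losses require further ideas. The same is true of prediction errors, since a transfer rewrites earlier parts of the schedule.
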